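\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\title{A short proof of the minimax separation conditions in an inverse problem with unknown operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y_k=b_k\theta_k+\epsilon\,\xi_k$, $1\le k\le m$, be Gaussian observations whose singular values $b=(b_k)$ are only known to lie in a finite dictionary $\B$. For $|\B|=2$, Marteau and Sapatinas found the optimal non-asymptotic separation conditions for testing $\theta=\theta^0$ and showed that they undergo a phase transition. We give a short, self-contained proof of their result, for the same tests and thresholds, with explicit constants. All the upper bounds come from one elementary inequality, evaluated at two points. Both lower bounds come from one hypercube, and the phase transition follows from the triangle inequality. No deviation inequality or result on known operators is assumed. Their upper bound for $|\B|>2$ is also recovered.
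\end{abstract}

\section{Introduction}

The data in this note follow the Gaussian regression model (GRM)
\begin{equation}
y_k=b_k\theta_k+\epsilon\,\xi_k,\qquad k=1,\dots,m.
\end{equation}
Here $\theta\in\R^m$ is the signal, the $b_k$ are positive, $\epsilon>0$ is known, and $\xi\sim\mathcal N(0,I_m)$. We write $\PP_{\theta,b}$ for the law of $y$ and $\|\cdot\|$ for the Euclidean norm. Products and inverses of vectors are taken coordinatewise. A linear inverse problem in white noise takes this form when its operator has finite rank and singular values $b_k$.

For known $b$, the minimax theory of testing is well developed (see, e.g., \cite{Baraud}, \cite{Ingster}, \cite{ISS}, \cite{LLM}). Singular values observed with noise are treated in \cite{Kroll}, \cite{MS17} and \cite{SJ}. Marteau and Sapatinas \cite{MS} assume instead that $b$ is an unknown member of a finite dictionary $\B$, and they test
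\begin{equation}
H_0:\theta=\theta^0\qquad\text{against}\qquad H_1:\theta\in\Theta_b,
\label{eq:pb}
\end{equation}
where the alternative may depend on the true $b$. A test is a measurable function $\Delta$ of $y$ with values in $\{0,1\}$, the value $1$ meaning rejection. It is judged by
\begin{itemize}
\item its Type I error probability $\max_{b\in\B}\PP_{\theta^0,b}(\Delta=1)$, which is at most $\alpha$ for an $\alpha$-level test;
\item its Type II error probability $\max_{b\in\B}\sup_{\theta\in\Theta_b}\PP_{\theta,b}(\Delta=0)$.
\end{itemize}

The main result of \cite{MS} consists of its Propositions 2.1--2.4, which settle the case $|\B|=2$. Under $H_0$, the mean of $y$ is one of the points $a\theta^0$, $a\in\B$. If these points are close, the separation condition is that of a known operator. If they are far apart, the mean $b\theta$ must stay away from both.

The proof in \cite{MS}, the only one we know, imports three results of Laurent, Loubes and Marteau \cite{LLM}: a two-sided deviation inequality for non-central quadratic forms, and the upper and lower bounds for a known operator. It then adds two tail analyses and a likelihood ratio calculation. We replace all of this by two short lemmas, proved from scratch. To do so, we rescale the problem so that each operator is represented by a point and a vector of weights of Euclidean length one. The tests, the alternatives and the two regimes are then all described by the corresponding weighted distances.

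The tools are classical. Laplace transforms of Gaussian quadratic forms are used in \cite{Birge}, \cite{LLM} and \cite{LM}. Random signs and the second moment method go back to \cite{Ingster} (see also \cite{Baraud}), and the side lengths of our hypercube are those of \cite{LLM}. The tests are taken from \cite{MS}, as are the ideas of centring the hypercube at the other null mean and of comparing two operators by the Cauchy--Schwarz inequality. Our contribution is the shorter route from these ingredients to the result.

Section \ref{s:two} states the four bounds, numbered as in \cite{MS}, and compares the two proofs. Section \ref{s:many} deals with larger dictionaries. Section \ref{s:proofs} contains the proofs.

\section{Minimax bounds when $|\B|=2$}
\label{s:two}

All statements refer to the problem (\ref{eq:pb}) in the GRM. In this section $|\B|=2$, unless we say otherwise. For $\alpha,\beta\in\,]0,1[$, put $x_\alpha=\ln(1/\alpha)$ and
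\[
K(\alpha,\beta)=4(1+\sqrt{x_\alpha})^2+4x_\beta,\qquad C_{\alpha,\beta}=K(\alpha/2,\beta/2).
\]
The function $K$ decreases in each argument. The number $C_{\alpha,\beta}$ serves as both of the constants $C^{(1)}_{\alpha,\beta}$ and $C^{(2)}_{\alpha,\beta}$ of \cite{MS}.

\subsection{The homogeneous regime}

For $a,b\in\B$ and $C>0$, let
\[
\rho_{\epsilon,a}^2=\epsilon^2\Big(\sum_{k=1}^m a_k^{-4}\Big)^{1/2},\qquad
D(a,b)=\sum_{k=1}^m a_k^{-2}(a_k-b_k)^2(\theta_k^0)^2,
\]
\[
\Theta_{1,b}(C)=\big\{\theta\in\R^m:\ \|\theta-\theta^0\|^2\ge C\rho_{\epsilon,b}^2\big\}.
\]
The dictionary is called homogeneous when the following holds.

\medskip\noindent
\textbf{Assumption A1.} \textit{$D(a,b)\le\rho_{\epsilon,a}^2$ for all $a,b\in\B$.}
\medskip

To each $a\in\B$ corresponds the test
\begin{equation}
\Delta_{\alpha,a}=\mathbf 1\Big\{\|a^{-1}y-\theta^0\|^2>\epsilon^2\sum_{k=1}^m a_k^{-2}+c_\alpha\rho_{\epsilon,a}^2\Big\},
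\qquad c_\alpha=1+4\sqrt{x_\alpha}+2x_\alpha.
\label{eq:test}
\end{equation}
In the homogeneous regime, one rejects as soon as one of these tests does:
\[
\Delta_\alpha^{(1)}=\max_{a\in\B}\Delta_{\alpha/2,a}.
\]
The next bound is proved in Section \ref{s:p1}.

\begin{proposition}
\label{p:up1}
Let $\alpha,\beta\in\,]0,1[$. Under Assumption A1, $\Delta^{(1)}_\alpha$ is an $\alpha$-level test. With or without this assumption,
\[
\max_{b\in\B}\ \sup_{\theta\in\Theta_{1,b}(C_{\alpha,\beta})}\PP_{\theta,b}(\Delta_\alpha^{(1)}=0)\le\beta.
\]
\end{proposition}

Only the constant can be improved, as the following result shows (see Section \ref{s:p2} for the proof). From now on, $\inf_\Delta$ runs over all $\alpha$-level tests.

\begin{proposition}
\label{p:low1}
Let $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$, and set
\[
c^{(1)}_{\alpha,\beta}=\big(2\ln(1+4(1-\alpha-\beta)^2)\big)^{1/2}.
\]
For a dictionary of any finite size,
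\[
\inf_\Delta\ \max_{b\in\B}\ \sup_{\theta\in\Theta_{1,b}(c^{(1)}_{\alpha,\beta})}\PP_{\theta,b}(\Delta=0)>\beta.
\]
\end{proposition}

\subsection{The non-homogeneous regime}

The separation of $b\theta$ from the null mean $a\theta^0$ is expressed by the set
\[
\Theta_b^a(C)=\big\{\theta\in\R^m:\ \|a^{-1}(b\theta-a\theta^0)\|^2\ge C\rho_{\epsilon,a}^2\big\}.
\]
Thus $\Theta_{1,b}(C)=\Theta_b^b(C)$. We write $\Theta_{2,b}(C)=\Theta_b^a(C)$ when $a$ is the member of $\B$ other than $b$. The second lower bound is also proved in Section \ref{s:p2}.

\begin{proposition}
\label{p:low2}
Let $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$, and let $C_2>C>0$. Suppose that
\begin{equation}
D(b,a)>C_2\,\rho_{\epsilon,b}^2\qquad\text{for some }a,b\in\B.
\label{eq:far}
\end{equation}
Then, with $c^{(2)}=\min\big\{c^{(1)}_{\alpha,\beta},\,(\sqrt{C_2}-\sqrt C)^2\big\}$,
\[
\inf_\Delta\ \max_{b\in\B}\ \sup_{\theta\in\Theta_{1,b}(C)\cap\Theta_{2,b}(c^{(2)})}\PP_{\theta,b}(\Delta=0)>\beta.
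\]
\end{proposition}

The case considered in \cite{MS} is $C=C_{\alpha,\beta}$. One may then take, for instance, $C_2=4C_{\alpha,\beta}$, which gives $c^{(2)}=c^{(1)}_{\alpha,\beta}$. The matching upper bound, proved in Section \ref{s:p3}, is attained by rejecting only when both tests (\ref{eq:test}) do:
\[
\Delta_\alpha^{(2)}=\min_{a\in\B}\Delta_{\alpha,a}.
\]
This is an intersection-union test (see \cite{Berger}).

\begin{proposition}
\label{p:up2}
Let $\alpha,\beta\in\,]0,1[$. Whatever the values of $D$, $\Delta_\alpha^{(2)}$ is an $\alpha$-level test, and
\[
\max_{b\in\B}\ \sup_{\theta\in\Theta_{1,b}(C_{\alpha,\beta})\cap\Theta_{2,b}(C_{\alpha,\beta})}\PP_{\theta,b}(\Delta_\alpha^{(2)}=0)\le\beta.
\]
\end{proposition}

\subsection{Discussion}

Two changes account for the shorter proof. The first concerns the upper bounds. In the deviation inequality used in \cite{MS}, the signal appears both in the mean and under a square root, and the resulting conditions have to be solved for it, once for each type of error. We never form such an inequality. The bound $\ln x\le x-1$ gives an estimate of the log-Laplace transform that is affine in the squared distance, so there is nothing to solve. One value of the argument returns exactly the threshold $c_\alpha$, and a second, fixed value gives every Type II bound.

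The second change concerns the lower bounds. A hypercube whose vertices have norm $\sqrt c$ for one operator has vertices of norm at most $\sqrt c$ for every operator. Hence a single statement covers both regimes, and the triangle inequality locates the vertices without any tuning parameter.

\medskip
A few constants are misprinted or left implicit in \cite{MS}. We record how they must be read. These remarks are not used in the proofs. Below, $\Phi$ is the standard normal distribution function.

\begin{enumerate}
\item The display defining $\rho_{\epsilon,b}$ in \cite{MS} lacks the square on its left side. We follow the normalization used in the proofs there. We also take $\alpha,\beta$ in the open interval throughout.

\item The constant $c^{(1)}_{\alpha,\beta}$ is printed with exponent $1/4$. It is quoted from \cite[Proposition 1]{LLM}, where the exponent for the squared radius is $1/2$, as here. With $1/4$ the statement is false. Indeed, let $m=1$, $\theta^0=0$ and $q=\Phi^{-1}(1-\alpha/2)$. The $\alpha$-level test $\mathbf 1\{|y_1|>\epsilon q\}$ has minimal power $\alpha+q\Phi'(q)c+o(c)$ on $\Theta_{1,b}(c)$ as $c\to0$. Fix $\alpha$ and let $\delta=1-\alpha-\beta\to0$. The printed constant is of order $\sqrt\delta$, so this power eventually exceeds $\alpha+\delta=1-\beta$.

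\item Proposition 2.3 of \cite{MS} is stated for some $C_2\ge1$, and its proof takes $C_2$ large enough, in particular larger than $C^{(1)}_{\alpha,\beta}$. Proposition \ref{p:low2} allows every such value. The value $C_2=1$ is not possible. To see this, let $m=1$ and $|(a_1-b_1)\theta_1^0|=\sqrt2\,\epsilon$, so that (\ref{eq:far}) holds with $C_2=1$. Under $H_0$, $\Delta_\alpha^{(1)}$ can reject only if $|\xi_1|>\sqrt{2x_{\alpha/2}}$. It therefore has level $\alpha$, and it still satisfies the Type II bound of Proposition \ref{p:up1}.

\item The statements of \cite{MS} only require $C^{(1)}_{\alpha,\beta}$ to be explicit. The value in its display (4.2), of order $\sqrt{x_\alpha}+\sqrt{x_\beta}$, is too small as $\alpha,\beta\to0$. For $m=1$, the Neyman--Pearson lemma forces $\sqrt C\ge\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)$ for any admissible constant $C$. The order $x_\alpha+x_\beta$ of $C_{\alpha,\beta}$ is thus the right one.
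\end{enumerate}

\section{Extension to larger dictionaries}
\label{s:many}

Split a finite dictionary into disjoint non-empty blocks $\B_1,\dots,\B_p$, each satisfying Assumption A1. Singletons always do. Put $\alpha_j=\alpha/|\B_j|$, choose $\beta_j>0$ with $\sum_j\beta_j\le\beta$, and define
\[
\Delta_\alpha=\min_{1\le j\le p}\ \max_{a\in\B_j}\Delta_{\alpha_j,a},\qquad
\Theta_{3,b}=\bigcap_{j=1}^p\ \bigcup_{a\in\B_j}\Theta_b^a\big(K(\alpha_j,\beta_j)\big).
\]

\begin{proposition}
\label{p:many}
Let $\alpha,\beta\in\,]0,1[$. Then $\Delta_\alpha$ is an $\alpha$-level test, and
\[
\max_{b\in\B}\ \sup_{\theta\in\Theta_{3,b}}\PP_{\theta,b}(\Delta_\alpha=0)\le\beta.
\]
\end{proposition}

The proof is in Section \ref{s:p4}. Proposition 3.1 of \cite{MS} is the case where $\B_2,\dots,\B_p$ are singletons, $\beta_1=\beta/2$, and $\beta_j=\beta/(2(p-1))$ for $j\ge2$. The optimality of $\Theta_{3,b}$ is left open in \cite{MS}, and we do not address it.

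\section{Proofs and technical lemmas}
\label{s:proofs}

To each $a\in\B$ we attach weights, a norm on $\R^m$, and a distance to the null mean $a\theta^0$:
\[
w_{a,k}=\frac{\epsilon^2a_k^{-2}}{\rho_{\epsilon,a}^2},\qquad
\|u\|_a^2=\sum_{k=1}^m w_{a,k}u_k^2,\qquad
d_a(\mu)=\Big\|\frac{\mu-a\theta^0}{\epsilon}\Big\|_a=\frac{\|a^{-1}\mu-\theta^0\|}{\rho_{\epsilon,a}}.
\]
All we need to know about the weights is that
\begin{equation}
\sum_{k=1}^m w_{a,k}^2=1\qquad\text{and}\qquad 0<w_{a,k}\le1.
\label{eq:w}
\end{equation}
The definitions of Section \ref{s:two} now read
\begin{gather*}
D(a,b)=\rho_{\epsilon,a}^2\,d_a^2(b\theta^0),\qquad
\Theta_b^a(C)=\{\theta:\ d_a^2(b\theta)\ge C\},\\
\Delta_{\alpha,a}=\mathbf 1\Big\{d_a^2(y)-\sum_{k=1}^m w_{a,k}>c_\alpha\Big\}.
\end{gather*}

\subsection{Proof of Proposition \ref{p:up1}}
\label{s:p1}

Fix $b\in\B$. Assumption A1 gives $d_a(b\theta^0)\le1$ for both $a\in\B$. By Lemma \ref{l:up}(i) below and a union bound, $\PP_{\theta^0,b}(\Delta_\alpha^{(1)}=1)\le\alpha$. Next, $\Delta_\alpha^{(1)}=0$ implies $\Delta_{\alpha/2,b}=0$. For $\theta\in\Theta_b^b(C_{\alpha,\beta})$, this event has probability at most $\beta$ by Lemma \ref{l:up}(ii). \fin

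\begin{lemma}
\label{l:up}
Let $a,b\in\B$, $\theta\in\R^m$ and $\alpha,\beta\in\,]0,1[$, and write $d=d_a(b\theta)$.
\begin{itemize}
\item[(i)] If $d\le1$, then $\PP_{\theta,b}(\Delta_{\alpha,a}=1)\le\alpha$.
\item[(ii)] If $d^2\ge K(\alpha,\beta)$, then $\PP_{\theta,b}(\Delta_{\alpha,a}=0)\le\beta$.
\end{itemize}
\end{lemma}

\noindent\textsc{Proof.} Put $w_k=w_{a,k}$, $u=(b\theta-a\theta^0)/\epsilon$ and $s=\sqrt{x_\alpha}$. Then $\sum_kw_ku_k^2=d^2$, and the test rejects when
\[
S:=\sum_{k=1}^m w_k\big((u_k+\xi_k)^2-1\big)>c_\alpha=1+4s+2s^2.
\]
For $v<1$, completing the square in the Gaussian integral and using $\ln x\le x-1$ gives
\[
2\ln\EE\,e^{v((u_k+\xi_k)^2-1)/2}=\frac{vu_k^2}{1-v}+\ln\frac1{1-v}-v\le\frac{vu_k^2+v^2}{1-v}.
\]
Take $v=tw_k$ and sum over $k$. By independence,
\begin{equation}
2\ln\EE\,e^{tS/2}\le\sum_{k=1}^m\frac{t\,w_ku_k^2+t^2w_k^2}{1-tw_k}\qquad\text{for all }t<1.
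\label{eq:key}
\end{equation}

(i) Take $t=s/(1+s)$. By (\ref{eq:w}) and $d\le1$, the right side of (\ref{eq:key}) is at most $(t+t^2)/(1-t)=t(1+2s)$. Markov's inequality yields
\[
2\ln\PP(S>c_\alpha)\le t(1+2s-c_\alpha)=-2s^2=2\ln\alpha.
\]

(ii) Take $t=-1$. The denominators in (\ref{eq:key}) lie in $[1,2]$, so the right side is at most $1-d^2/2$. Markov's inequality yields
\[
2\ln\PP(S\le c_\alpha)\le c_\alpha+1-\frac{d^2}2=2(1+s)^2-\frac{d^2}2\le2\ln\beta.
\]
\fin

\subsection{Proof of Propositions \ref{p:low1} and \ref{p:low2}}
\label{s:p2}

\subsubsection{A common lower bound}

\begin{lemma}
\label{l:low}
Let $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$, and let $0<c\le c^{(1)}_{\alpha,\beta}$. For $a,b\in\B$, possibly equal, put
\[
\Theta=\big\{\theta\in\R^m:\ d_a(b\theta)=\sqrt c,\quad d_b(b\theta)\ge d_b(a\theta^0)-\sqrt c\,\big\}.
\]
Then $\inf_\Delta\sup_{\theta\in\Theta}\PP_{\theta,b}(\Delta=0)>\beta$.
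\end{lemma}

\noindent\textsc{Proof.} Let $V$ be the set of the $2^m$ vectors $h$ with $h_k=\pm\sqrt{c\,w_{a,k}}$, and define $\theta^h$ by $b\theta^h=a\theta^0+\epsilon h$. By (\ref{eq:w}) and the Cauchy--Schwarz inequality,
\[
\|h\|_a^2=c,\qquad \|h\|_b^2=c\sum_{k=1}^m w_{a,k}w_{b,k}\le c.
\]
Hence $d_a(b\theta^h)=\sqrt c$, and the triangle inequality for $\|\cdot\|_b$ shows that $\theta^h\in\Theta$.

The vector $z=(y-a\theta^0)/\epsilon$ has law $\mathcal N(0,I_m)$ under $\PP_{\theta^0,a}$ and law $\mathcal N(h,I_m)$ under $\PP_{\theta^h,b}$. The average of the $\PP_{\theta^h,b}$ therefore has density $L=2^{-m}\sum_{h\in V}e^{\langle h,z\rangle-\|h\|^2/2}$ with respect to $\PP_{\theta^0,a}$. Taking expectations under $\PP_{\theta^0,a}$, we have $\EE L=1$ and
\[
\EE L^2=4^{-m}\sum_{h,h'\in V}e^{\langle h,h'\rangle}=\prod_{k=1}^m\cosh(c\,w_{a,k})<e^{c^2/2}\le1+4(1-\alpha-\beta)^2,
\]
by (\ref{eq:w}) and because $\cosh x<e^{x^2/2}$ for $x\neq0$. Every $\alpha$-level test $\Delta$ thus satisfies
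\[
2^{-m}\sum_{h\in V}\PP_{\theta^h,b}(\Delta=1)=\EE\Delta+\EE\big[(L-1)(\Delta-\tfrac12)\big]\le\alpha+\tfrac12\sqrt{\EE L^2-1}.
\]
The right side does not depend on $\Delta$ and is strictly less than $1-\beta$. \fin

\subsubsection{The two regimes}

For Proposition \ref{p:low1}, apply Lemma \ref{l:low} with $a=b$ and $c=c^{(1)}_{\alpha,\beta}$. Then $\Theta\subset\Theta_{1,b}(c^{(1)}_{\alpha,\beta})$.

For Proposition \ref{p:low2}, apply it with $a,b$ as in (\ref{eq:far}) and $c=c^{(2)}$. Then $d_b(a\theta^0)>\sqrt{C_2}$, and in particular $a\ne b$. Each $\theta\in\Theta$ satisfies $d_a^2(b\theta)=c^{(2)}$ and $d_b(b\theta)\ge\sqrt{C_2}-\sqrt{c^{(2)}}\ge\sqrt C$. Hence $\Theta\subset\Theta_{1,b}(C)\cap\Theta_{2,b}(c^{(2)})$. \fin

\subsection{Proof of Proposition \ref{p:up2}}
\label{s:p3}

Fix $b\in\B$. Since $\Delta_\alpha^{(2)}\le\Delta_{\alpha,b}$ and $d_b(b\theta^0)=0$, Lemma \ref{l:up}(i) gives the level. Under the alternative, $d_a^2(b\theta)\ge C_{\alpha,\beta}\ge K(\alpha,\beta/2)$ for both $a\in\B$. By Lemma \ref{l:up}(ii), each of the two tests $\Delta_{\alpha,a}$ vanishes with probability at most $\beta/2$, and a union bound finishes the proof. \fin

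\subsection{Proof of Proposition \ref{p:many}}
\label{s:p4}

Let $b\in\B_i$. If $\Delta_\alpha=1$, then $\Delta_{\alpha_i,a}=1$ for some $a\in\B_i$. Since $d_a(b\theta^0)\le1$ for all $a\in\B_i$, Lemma \ref{l:up}(i) gives $\PP_{\theta^0,b}(\Delta_\alpha=1)\le|\B_i|\,\alpha_i=\alpha$.

Now let $\theta\in\Theta_{3,b}$. In each block $\B_j$, choose $a^{(j)}$ with $d_{a^{(j)}}^2(b\theta)\ge K(\alpha_j,\beta_j)$. If $\Delta_\alpha=0$, then $\Delta_{\alpha_j,a^{(j)}}=0$ for some $j$. Lemma \ref{l:up}(ii) gives $\PP_{\theta,b}(\Delta_\alpha=0)\le\sum_j\beta_j\le\beta$. \fin

\end{document}
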